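# Cascade Networks with a Linear Output: Sharp Rates of Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The chain networks of Neruda and Štědrý are studied in the case of one input, unrestricted complex parameters, and a linear output that reads all $N$ hidden units. We show that every polynomial of degree up to $4N-O(\sqrt N)$ is a limit of such networks. Consequently, on a regular compact set with connected complement, meromorphic functions with no poles on the set are approximated with four times the exponent that Walsh's theorem gives for rational functions of degree $N$. The factor four is the best possible. For continuous, non-analytic functions on an interval with power-logarithmic singularities, the error is $e^{-\Theta(N)}$, while the last unit alone cannot do better than $e^{-C\sqrt N}$.

**Keywords**
Neural networks, Continued fractions, Rational approximation, Lower bounds

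## 1 Introduction

Once an architecture is known to approximate a class of functions, the next question is how many units a given precision costs. Neruda and Štědrý, 1997 proposed *chain networks*, in which each hidden unit applies a linear fractional map to the output of its neighbor. They gave a density theorem for meromorphic functions, without a rate. Their networks are defined with a linear output unit, but their analysis (Fact 8) identifies a network with one continued fraction. This describes the case where the output reads only the last hidden unit. Here we determine what is gained when it reads all of them.

One continued fraction with $N$ affine terms is a rational function of degree at most $N$. The same holds for a sum of separate fractions with $N$ terms in total, as used by Puri et al, 2021. Such models are therefore subject to the classical limits of rational approximation. For a function holomorphic around a compact set, Walsh, 1935 gives the error $e^{-VN+o(N)}$, where $V$ is the reciprocal of a condenser capacity. This cannot be improved in general, although the exponent doubles along a subsequence of degrees (Parfenov, 1986; Prokhorov, 1993; see Baratchart et al, 2024). For functions such as $|x|$ the error is only root-exponential (Newman, 1964; Gonchar, 1967). That is also the rate stated for the recent continued fraction networks of Wang et al, 2026.

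Much faster convergence for $|x|$ and rational powers is known for deep compositions (Nakatsukasa and Freund, 2016; Boullé et al, 2020; Gawlik and Nakatsukasa, 2021; Yeon et al, 2026). These constructions multiply the degree in every layer. A chain cannot imitate them, since one unit raises the degree by at most one.

We work with one input and unrestricted complex parameters. A chain with a linear output has at most $4N+1$ independent parameters and degree at most $N(N+1)/2$, and both counts lead to sharp results. All but $O(\sqrt N)$ of the parameters can be turned into freely prescribed coefficients of a polynomial, which is then approximated arbitrarily well (Theorem 11). On regular compact sets with connected complement, this replaces Walsh's exponent $V$ by exactly $4V$ (Theorem 12). The quadratic degree gives geometric convergence, and no more, for continuous functions with power-logarithmic singularities on an interval (Theorem 13).

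## 2 Chain Architectures

A chain network with $N\ge1$ hidden units computes

$$o_0=0,\qquad o_j=\frac{a_jz+b_j}{c_jz+d_j+o_{j-1}},\qquad F=w_0+\sum_{j=1}^N w_jo_j. \tag{2.1}$$

All parameters are complex. The equations are identities between rational functions of $z$, and no denominator may vanish identically. The degree of a rational function is the number of its poles on the Riemann sphere, counted with multiplicity. We write $\|\cdot\|_K$ for the maximum norm on $K$.

**Definition 1** *Let $\mathcal F_N$ be the set of functions $F$ in (2.1). For a compact $K\subset\mathbb C$, let $\overline{\mathcal F}_N(K)$ be the closure in $C(K)$ of those members that have no pole in $K$. The distance from $f\in C(K)$ to this set is $E_N(f,K)$. Its distance to the rational functions of degree at most $n$ is $\rho_n(f,K)$.*

**Definition 2** *For a compact real interval $I$, the class $\mathcal S(I)$ consists of the continuous functions $f$ with the following property. At every $c\in I$, and on each side of $c$ lying in $I$, the difference $f(c\pm t)-f(c)$ is for small $t>0$ a finite sum of terms*

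$$t^\alpha(\log t)^k h(t), \tag{2.2}$$

*where $\alpha>0$ is real, $k\ge0$ is an integer, and $h$ is holomorphic at $0$.*

This class contains the continuous piecewise analytic functions and, by Puiseux expansion, the continuous semialgebraic ones. It also contains $|x|^\alpha$ for every $\alpha>0$, and $x\log|x|$.

**Fact 3** *The sets $\mathcal F_N$ increase with $N$. They are invariant under multiplication by constants and under invertible affine substitutions, and $\mathcal F_M+\mathcal F_N\subset\mathcal F_{M+N+1}$. Moreover,*

$$E_N(f,K)\ge\rho_{N(N+1)/2}(f,K). \tag{2.3}$$

**Proof.** The invariance is clear. A unit with zero numerator outputs $0$, so a new chain can start after it. Finally, $o_j=P_j/Q_j$, where $P_0=0$, $Q_0=1$ and

$$P_j=(a_jz+b_j)Q_{j-1},\qquad Q_j=(c_jz+d_j)Q_{j-1}+P_{j-1}. \tag{2.4}$$

Thus $o_j$ has degree at most $j$. □

## 3 Continued Fractions and Rational Approximation

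We start with a variant of the classical expansion of a rational function into a continued fraction.

**Lemma 4** *A rational function $r$ of degree $n\ge1$ is the output of the last unit of a chain with $n$ units if $r(\infty)\ne0$, and with $n+1$ units otherwise.*

**Proof.** Let $r(\infty)\ne0$, the value $\infty$ being allowed, and let $a$ be a zero of $r$. Then $(z-a)/r$ has $n-1$ finite poles and is $O(z)$ at infinity. So it equals $cz+d+\tilde r$, where we can take $\tilde r=0$ if $n=1$, and otherwise $\tilde r$ of degree $n-1$ with $\tilde r(\infty)=1$. Induction applies. If $r(\infty)=0$, compute $1/r$ and append the unit $o\mapsto 1/o$. □

The linear output lets us multiply degrees while only adding numbers of units. Given distinct $t_1,\dots,t_k\in\mathbb C$, put

$$M_0(y)=y,\qquad M_j(y)=\frac1{M_{j-1}(y)-M_{j-1}(t_j)}.$$

By induction, $M_j$ is a Möbius map with its pole at $t_j$, so that

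$$M_j(y)=A_j+\frac{B_j}{y-t_j},\qquad B_j\ne0. \tag{3.1}$$

**Lemma 5** *Let $r$ have degree $n\ge1$ and let $s(y)=\sum_{j=1}^k\gamma_j/(y-t_j)$. Then $s\circ r\in\mathcal F_{n+k+1}$. If $r(\infty)\neq0$, then $s\circ r\in\mathcal F_{n+k}$.*

**Proof.** After the chain of Lemma 4, $k$ more units output $M_1\circ r,\dots,M_k\circ r$. By (3.1), $s\circ r$ is a linear combination of these functions and a constant. □

Multiplication by a further factor is obtained from a difference quotient. Such limits are a standard device in algebraic complexity. Bringmann et al, 2018 use them for continuants.

**Lemma 6** *Let $g,r,s$ be rational functions of degree at most $n$. Suppose that $g$ and $r$ have no poles in the compact set $K$, and $s$ has none in $r(K)$. Then $g\cdot(s\circ r)\in\overline{\mathcal F}_{8n+8}(K)$.*

**Proof.** We can replace the denominator of $s$ by an arbitrarily close polynomial of degree $n+1$ with simple zeros. Hence we may assume $s=\sum_{j=1}^{n+1}\gamma_j/(y-t_j)$ with $t_j\notin r(K)$. Put $S_1=-s$ and $S_2=\sum_j\gamma_jt_j/(y-t_j)$. Then $yS_1'+S_2'=s$. Therefore

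$$\frac{S_1\bigl(r(1+\varepsilon g)\bigr)+S_2(r+\varepsilon g)-(S_1+S_2)(r)}{\varepsilon}\longrightarrow g\cdot(s\circ r)$$

uniformly on $K$ as $\varepsilon\to0$. By Lemma 5 the three terms need at most $3n+2$, $3n+2$ and $2n+2$ units (a constant inner function gives a constant term). Two more units separate them. □

Next we recall the classical results that will be needed.

**Definition 7** *A pair $(K,G)$ is* admissible *if:*

1. *$K\subset\mathbb C$ is compact, has positive capacity, and its complement $\Omega$ in the sphere is connected and regular for the Dirichlet problem;*
2. *$G\subset\mathbb C$ is open and contains $K$, and its complement $G^c$ in the sphere is not polar.*

*With $g_\Omega$ the Green function of $\Omega$, we put*

$$V=\min_\mu\iint g_\Omega(z,w)\,d\mu(z)\,d\mu(w),$$

*where $\mu$ runs over the probability measures on $G^c$.*

The number $1/V$ is the capacity of the condenser $(K,G^c)$. For $K=\{|z|\le1\}$ and $G=\{|z|<R\}$ we have $V=\log R$. Part 1 of the following theorem is Frostman's inequality, and part 2 is due to Gonchar, 1969 and Bagby, 1969. See also Saff and Totik, 1997, Chapters II and VIII.

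**Theorem 8** *Let $(K,G)$ be admissible.*

1. *The minimizing measure satisfies $\int g_\Omega(z,w)\,d\mu(w)\le V$ for all $z\in\Omega$.*
2. *For $0<\eta<V$ there is a rational function $r$ of some degree $k\ge1$ such that $|r|\le1$ on $K$ and $|r|>e^{k(V-\eta)}$ on $G^c$.*

Our parameter count follows the method of Warren, 1968. The version of his bound that allows zero signs can be found in Goldberg and Jerrum, 1995.

**Theorem 9 (Warren)** *The signs of $s$ real polynomials of degree at most $d\ge1$ in $p$ real variables form at most $(8eds)^p$ different vectors in $\{-1,0,1\}^s$.*

**Lemma 10** *Let $x_1,\dots,x_m\in\mathbb C$ be distinct, $v\in\mathbb C^m$, $T\ge1$ and $\varepsilon>0$. Let $Y$ be the set of $y\in\mathbb C^m$ such that $\max_l|y_l-v_l|\le T\varepsilon$, and $\max_l|y_l-F(x_l)|<\varepsilon$ for some $F\in\mathcal F_N$. Then*

$$\operatorname{vol}Y\le(1000N^2mT)^{8N+2}(3\varepsilon)^{2m}.$$

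**Proof.** Take $y\in Y$ and a corresponding $F$. After a small translation of $z$, none of the polynomials $Q_j$ in (2.4) vanishes at any $x_l$. After a small change of the output weights, $w_1,\dots,w_N$ are nonzero. Both changes preserve the strict inequality.

The functions $w_jo_j$ again form a chain, because for $j\geq2$

$$w_jo_j=\frac{w_jw_{j-1}(a_jz+b_j)}{w_{j-1}(c_jz+d_j)+w_{j-1}o_{j-1}}.$$

This rescaling multiplies each $Q_j$ by a nonzero constant. So we may assume $w_1=\dots=w_N=1$, which leaves $8N+2$ real parameters.

Write $F=P/Q$ with $Q=Q_1\cdots Q_N$. For real $\gamma$, the sign of $\operatorname{Re}F(x_l)-\gamma$ is the sign of $\operatorname{Re}(P\overline Q)-\gamma|Q|^2$ at $x_l$. By (2.4), this is a polynomial of degree at most $N^2+N+1\le3N^2$ in the parameters. The same holds for imaginary parts.

Compare the real and imaginary parts of each $F(x_l)-v_l$ with the numbers $\nu\varepsilon$, where $\nu$ is an integer and $|\nu|\le T+2$. There are at most $14mT$ comparisons. Their outcome confines $(F(x_l))_l$ to a real cube of side $\varepsilon$, and hence confines $y$ to a cube of side $3\varepsilon$. Theorem 9 bounds the number of outcomes. □

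## 4 Main results

The first theorem says that one unit can carry four coefficients of a polynomial, or of a principal part, and no more. It is an analogue for chains of polynomial evaluation with preconditioned coefficients, where a parameter count is also attained (see Pan, 1966).

**Theorem 11** *Let $R$ be a rational function of degree $D\ge1$ with $J$ distinct poles on the sphere, and let $K\subset\mathbb C$ be a compact set containing none of them. Then*

$$R\in\overline{\mathcal F}_N(K)\qquad\text{whenever}\qquad N\ge \frac D4+13\sqrt{JD}.$$

*Conversely, if $K$ is an infinite compact set and $\overline{\mathcal F}_N(K)$ contains all polynomials of degree at most $D$, then $N\ge D/4$.*

**Proof.** We construct a long chain whose parameters act independently to first order, but whose output can also be computed by a very short chain. Subtracting the two leaves the whole tangent space.

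*Step 1: the long chain.* Let $k\ge1$ and $n=k^2$, and let $t_1,\dots,t_n$ be the $n$-th roots of unity. Two units compute $y_0=z^2$. For arbitrary affine functions $u_j,v_j$ of $z$, append the units

$$y_j=\frac{1+\varepsilon u_j}{y_{j-1}-M_{j-1}(t_j)+\varepsilon v_j},\qquad j=1,\dots,n, \tag{4.1}$$

and form the output

$$F_\varepsilon=\sum_{j=1}^n\frac{t_j}{nB_j}(y_j-A_j).$$

At $\varepsilon=0$ we have $y_j=M_j(z^2)$, so (3.1) gives

$$F_0=\sum_{j=1}^n\frac{t_j}{n(z^2-t_j)}=\frac1{z^{2n}-1}.$$

This is the composition of $1/(y^k-1)$ with $z^{2k}$. By Lemma 5, $F_0\in\mathcal F_{3k}$.

*Step 2: the tangent space.* Write $y_j=p_j/q_j$, where $(p_0,q_0)=(z^2,1)$ and

$$p_j=(1+\varepsilon u_j)q_{j-1},\qquad q_j=p_{j-1}+\bigl(\varepsilon v_j-M_{j-1}(t_j)\bigr)q_{j-1}.$$

At $\varepsilon=0$ each step is an invertible constant linear map. So $p_j,q_j$ then form a basis of the span of $1$ and $z^2$, and $q_j$ is a nonzero multiple of $z^2-t_j$. In particular, $F_\varepsilon\in\mathcal F_{n+2}$ for small $\varepsilon$, and $F_\varepsilon(z)$ is holomorphic in both variables near every point with $\varepsilon=0$ and $z^{2n}\ne1$.

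A dot will denote the derivative in $\varepsilon$ at $0$. The polynomials $\dot p_j,\dot q_j$ have degree at most $3$. Thus $\dot y_j$ is a polynomial of degree at most $5$ divided by $(z^2-t_j)^2$, and $\dot F$ belongs to

$$W=\left\{\frac{p(z)}{(z^{2n}-1)^2}:\ \deg p\le4n+1\right\}.$$

This space has dimension $4n+2$ and contains the affine functions. The map $(u_j,v_j)_{j}\mapsto\dot F$ is linear and is defined on a space of dimension $4n$.

We claim that $\dot F$ is affine only if all $u_j,v_j$ vanish. Otherwise let $j$ be the first index with $(u_j,v_j)\ne(0,0)$. Then $\dot y_{j-1}=0$, and

$$\dot y_j=u_jM_j(z^2)-v_jM_j(z^2)^2.$$

The functions $\dot y_l$ with $l\ne j$ are regular at the two points $\pm\sqrt{t_j}$, so $\dot y_j$ must be regular there too. But $M_j(z^2)$ has simple poles at both points. Absence of double poles forces $v_j$ to vanish at both, so $v_j=0$. Absence of simple poles then gives $u_j=0$, a contradiction.

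By counting dimensions, every member of $W$ has the form $\dot F+\ell$ with $\ell$ affine. It is therefore the limit of

$$\frac{F_\varepsilon-F_0}{\varepsilon}+\ell\ \in\ \mathcal F_{k^2+3k+5},$$

uniformly on compact sets that avoid the unit circle.

*Step 3: moving the poles.* Substitute $\delta z$ for $z$, or $(z-a)/\delta$ with $a\notin K$. For small $\delta>0$ and every $p$ of degree at most $4n+1$, we find that

$$\frac{p(z)}{((\delta z)^{2n}-1)^2}\qquad\text{and}\qquad\frac{p(z)}{((z-a)^{2n}-\delta^{2n})^2}$$

belong to $\overline{\mathcal F}_{k^2+3k+5}(K)$. Letting $\delta\to0$, we see that this set contains all polynomials of degree at most $4k^2$ in $z$ or in $1/(z-a)$.

By partial fractions, $R$ is a sum of $J$ such polynomials, with degrees $D_1+\dots+D_J=D$. Put $k_j=\lceil\sqrt{D_j}/2\rceil$. The number of units needed is at most

$$\sum_j(k_j^2+3k_j+6)\le\sum_j\Bigl(\frac{D_j}4+\frac52\sqrt{D_j}+10\Bigr)\le\frac D4+13\sqrt{JD}.$$

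*Step 4: the converse.* Apply Lemma 10 to $m=D+1$ points of $K$, with $v=0$ and $T=1/\varepsilon$. By polynomial interpolation, $Y$ is the whole unit polydisc. Letting $\varepsilon\to0$ gives $2m\le8N+2$. □

We can now give the exact worst-case rate for meromorphic functions. The second statement below shows that the exponent cannot be raised even along a subsequence, in contrast with the theorem of Parfenov and Prokhorov.

**Theorem 12** *Let $(K,G)$ be admissible. Every function $f$ that is meromorphic in $G$ and has no poles in $K$ satisfies*

$$\limsup_{N\to\infty}E_N(f,K)^{1/N}\le e^{-4V}.$$

*There is a function $f$ holomorphic in $G$ for which $\lim_{N\to\infty}E_N(f,K)^{1/N}=e^{-4V}$.*

**Proof.** *Upper bound.* We use Walsh's interpolation with a fixed finite set of poles. Take $\eta$, $r$ and $k$ as in Theorem 8. Choose $T$ with $e^{k(V-\eta)}<T<\min_{G^c}|r|$ that is not the modulus of a critical value of $r$. Then $\Lambda=\{|r|\le T\}$ is a compact subset of $G$ with smooth boundary, and $K$ lies in its interior.

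The function $f$ has finitely many poles in $\Lambda$. Their principal parts cost a fixed number of units by Lemma 4, so we may assume that $f$ is holomorphic near $\Lambda$. Put

$$R_n(z)=\frac1{2\pi i}\int_{\partial\Lambda}\Bigl(1-\frac{r(z)^n}{r(\zeta)^n}\Bigr)\frac{f(\zeta)}{\zeta-z}\,d\zeta.$$

As a function of $z$, the integrand has poles only where $r^n$ does, and of no higher order. So $R_n$ is rational of degree at most $kn$, with at most $k$ distinct poles, none in $K$. Cauchy's formula gives $\|f-R_n\|_K=O(T^{-n})$. By Theorem 11, $E_N(f,K)=O(T^{-n})$ for $N\ge kn/4+13k\sqrt n$. The upper limit is therefore at most $T^{-4/k}<e^{-4(V-\eta)}$, and $\eta$ is arbitrarily small.

*Lower bound.* We construct $f$ at random. Choose points $b_{m,1},\dots,b_{m,m}\in G^c$ whose normalized counting measures converge weakly to the minimizing measure $\mu$. Let $X_m$ be the $(m+1)$-dimensional space of rational functions whose poles, with multiplicity, are among these points.

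Set $g_\Omega(z,w)=0$ for $z\in K$. By regularity, $g_\Omega$ is then continuous on $G\times G^c$. The maximum principle gives

$$|h(z)|\le\|h\|_K\exp\sum_{j=1}^m g_\Omega(z,b_{m,j})\qquad(h\in X_m,\ z\in G).$$

By Theorem 8, the sum is at most $m(V+o(1))$ on each compact subset of $G$. A diagonal argument gives one sequence $\eta_m\to0$ such that, on every compact subset, the sum is at most $m(V+\eta_m)$ for all large $m$. Put $\tau_m=m^{-3}e^{-m(V+\eta_m)}$.

For each $m$, choose successively $h_{m,j}\in X_m$ and $x_{m,j}\in K$, $j=1,\dots,m$, with

$$h_{m,j}(x_{m,l})=0\quad(l<j),\qquad h_{m,j}(x_{m,j})=\|h_{m,j}\|_K=1.$$

This is possible because $K$ is infinite and $\dim X_m>m$. Let $\xi_{m,j}$ be independent and uniformly distributed in the unit disc, and put

$$f=\sum_{m\ge1}\tau_m\sum_{j=1}^m\xi_{m,j}h_{m,j}.$$

On every compact subset of $G$, the $m$-th term is eventually bounded by $m^{-2}$. So $f$ is holomorphic in $G$.

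Fix $\eta>0$. Given $N$, let $m=\lceil(4+\eta)N\rceil$ and $\varepsilon=\tau_me^{-\eta N}$, and condition on all $\xi_{m',j}$ with $m'\ne m$. The vector $(f(x_{m,l}))_l$ then has the form $v+\tau_mU\xi$. Here $v$ is fixed, $\xi=(\xi_{m,j})_j$, and $U$ is triangular with unit diagonal and entries of modulus at most $1$. So this vector has density at most $(\pi\tau_m^2)^{-m}$, and its coordinates are within $m\tau_m$ of those of $v$. Lemma 10 with $T=me^{\eta N}$ yields

$$\Pr\{E_N(f,K)<\varepsilon\}\le(1000N^2m^2e^{\eta N})^{8N+2}(9/\pi)^me^{-2\eta Nm}\le e^{-2\eta^2N^2+O(N\log N)}.$$

By the Borel–Cantelli lemma, $\liminf E_N(f,K)^{1/N}\ge e^{-(4+\eta)V-\eta}$ almost surely. It remains to let $\eta$ tend to zero along a sequence. □

For singular functions the linear output changes the type of convergence.

**Theorem 13** *Let $f\in\mathcal S(I)$ have no holomorphic extension to a neighborhood of $I$. There are constants $c,C>0$ such that, for all large $N$,*

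$$e^{-CN}\le E_N(f,I)\le e^{-cN},\qquad\text{whereas}\qquad\rho_N(f,I)\ge e^{-C\sqrt N}.$$

A rational approximation with error $e^{-n}$ typically uses about $n$ poles on each of about $n$ scales around a singularity. Our construction lets an inner function of degree $O(n)$ identify all the scales with one another. An outer function of degree $O(n)$ then treats them at once. The geometric spacing of poles goes back to Newman, 1964.

Call a continuous function on $\mathbb R$ *tame* if, for every compact interval $I$, there are constants $J,C$ with the following property. For every $n\ge1$, the function is within $e^{-n}$ on $I$ of a sum of $J$ terms $g\cdot(s\circ r)$. Here $g,r,s$ are rational of degree at most $Cn$, the functions $g,r$ have no poles in $I$, and $s$ has none in $r(I)$. Tameness is preserved by linear combinations, by real affine substitutions, and by multiplication by polynomials.

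**Lemma 14** *Let $\alpha>0$ and let $k\ge0$ be an integer. The function $\psi$, equal to $x^\alpha(\log x)^k$ for $x>0$ and to $0$ for $x\le0$, is tame.*

**Proof.** A dilation of $\psi$ is a linear combination of functions of the same kind, so it suffices to treat $[-1,1]$. Put $\lambda=2^{-\alpha}$ and

$$\phi(x)=\frac{x-i\lambda}{x-i},\qquad\chi(x)=\frac i{i-x},\qquad\kappa(x)=\frac{e^{i\pi/4}x}{(1-e^{i\pi/4}x)^2}.$$

Define rational functions of degree $O(m)$ by

$$g_m=\lambda^{-2m}\prod_{|l|\le2m}\phi(2^lx),\qquad L_m=\sum_{|l|\le2m}\chi(2^lx)-2m,\qquad r_m=\sum_{|l|\le2m}\kappa(2^lx).$$

The values of $\phi,\chi,\kappa$ are $\lambda,1,0$ at zero and $1,0,0$ at infinity. Hence these sequences converge to functions $g,L,r$ meromorphic in $\mathbb C^*=\mathbb C\setminus\{0\}$, and

$$g(x/2)=\lambda g(x),\qquad L(x/2)=L(x)+1,\qquad r(x/2)=r(x).$$

In the double sector $\Sigma=\{|\operatorname{Im}x|<|\operatorname{Re}x|\}$ all three are holomorphic, and $g$ has no zeros.

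*Step 1: an exact formula.* In the right half of $\Sigma$, both $x^\alpha/g$ and $\log_2x+L$ are invariant under $x\mapsto x/2$. The binomial theorem therefore gives $\psi=\sum_{j=0}^kgL^j\Phi_j$ on $\mathbb R\setminus\{0\}$. Here each $\Phi_j$ is holomorphic in $\Sigma$, invariant under halving, and zero in the left half.

On the torus $\mathbb C^*/2^{\mathbb Z}$ the function $r$ has one pole, which is double. So it takes no value more than twice. We have $r(-i/x)=r(x)$, and $-i/x\notin\Sigma$ when $x\in\Sigma$. Thus $r$ is injective on $\Sigma/2^{\mathbb Z}$ and maps it biholomorphically onto an open set $U\subset\mathbb C$. Consequently

$$\psi=\sum_{j=0}^kgL^j\cdot(\sigma_j\circ r)\quad\text{on }\mathbb R\setminus\{0\}, \tag{4.2}$$

with $\sigma_j$ holomorphic in $U$. The set $\Gamma=r(\mathbb R\setminus\{0\})$ is a compact subset of $U$.

*Step 2: the outer functions.* Fix a compact neighborhood $\Gamma'\subset U$ of $\Gamma$. Represent each $\sigma_j$ on $\Gamma'$ by a Cauchy integral over a polygonal cycle in $U\setminus\Gamma'$. Gauss quadrature on each side converges geometrically, uniformly on $\Gamma'$, and has positive weights. We obtain functions

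$$s_j(y)=\sum_\nu\frac{\gamma_{j\nu}}{y-t_\nu}$$

with $O(n)$ nodes $t_\nu$, such that $\sum_\nu|\gamma_{j\nu}|=O(1)$ and $\|\sigma_j-s_j\|_{\Gamma'}\le e^{-n}$.

Let $m=\lceil8n/\min(\alpha,1)\rceil$, so that $2^{-m}$ and $\lambda^m$ are at most $e^{-5n}$. The curve $r_m([-1,1])$ has length at most $(4m+1)\int_{\mathbb R}|\kappa'|=O(n)$. Hence the shifts $\tau\in\mathbb C$ that bring it within $e^{-3n}$ of some node form a set of area $O(n^2e^{-3n})$. For large $n$ we can choose $\tau$ outside this set with $|\tau|\le e^{-n}$. Then

$$|s_j(r_m(x)+\tau)|=O(e^{3n})\qquad(-1\le x\le1). \tag{4.3}$$

Our approximant is $\Psi=\sum_{j=0}^kg_mL_m^j\,s_j(r_m+\tau)$.

*Step 3: the error.* On the real line, $|\chi|\le1$ and $|\phi(x)|\le\min(1,\lambda+|x|)$. In particular, $|L_m|=O(n)$ and $|g_m|=O(1)$ on $[-1,1]$.

Let $2^{-m}\le|x|\le1$. Summing the omitted geometric tails shows that $g_m/g-1$, $L_m-L$ and $r_m-r$ are all $O(2^{-m})$. So $r_m(x)+\tau\in\Gamma'$ for large $n$, and (4.2) gives $|\Psi-\psi|=O(n^ke^{-n})$.

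Let $|x|\le2^{-m}$. Dropping the factors with $l\ge m$, we get

$$|g_m(x)|\le\lambda^{-2m}\prod_{l=-2m}^{m-1}(\lambda+2^{l-m})=O(\lambda^m).$$

By (4.3), $|\Psi|=O(n^ke^{-2n})$. Also $|\psi|=O(n^ke^{-5n})$ in this range.

The total error is $O(n^ke^{-n})$. Replacing $n$ by a fixed multiple finishes the proof. □

**Proof of Theorem 13.** *Upper bound.* We first note a multiplication rule. Suppose a tame function $\varphi$ vanishes outside a closed interval $I'$, possibly unbounded, and $h$ is holomorphic near $I'$. Then $h\varphi$, extended by zero, is tame.

To see this, take a large compact interval $I''$. By Bernstein's theorem, a polynomial $p$ of degree $O(n)$ approximates $h$ within $e^{-n}$ on $I'\cap I''$. By Chebyshev's growth inequality, $\|p\|_{I''}\le e^{Cn}$. Multiplying by $p$ an approximant of $\varphi$ with error $e^{-(C+1)n}$ gives an approximant of $h\varphi$ with error $O(e^{-n})$.

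The singular points of $f$ are isolated, so we can divide $I$ into finitely many closed pieces of the following kind. After an affine substitution, the piece is $[0,1]$, and $f$ is a constant plus a finite sum of products $\psi h$, with $\psi$ as in Lemma 14 and $h$ holomorphic near $[0,1]$. Extend the restriction of $f$ to each piece continuously to $\mathbb R$ by constants. On $I$, the sum of these extensions differs from $f$ by a constant.

With $x_+=\max(x,0)$, the extension of $\psi h$ is

$$h(1)\Bigl[\psi(x)-(x-1)_+\frac{\psi(x)-\psi(1)}{x-1}\Bigr]+\frac{h(x)-h(1)}{1-x}\Bigl[(1-x)\psi(x)+(x-1)_+\psi(x)\Bigr].$$

Both brackets are tame, by Lemma 14 and the multiplication rule with $I'=[1,\infty)$. The second bracket vanishes outside $[0,1]$, so the rule applies to it again. Thus $f$ is the restriction of a tame function. Lemma 6 now gives error $e^{-n}$ with $O(n)$ units.

*Lower bound.* By (2.3) it is enough to prove $\rho_n(f,I)\ge e^{-C\sqrt n}$. Bounds of this kind are classical (Newman, 1964; Gonchar, 1967). We include a proof that covers all of $\mathcal S(I)$. The constant $C$ may change from line to line.

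After a translation and possibly a reflection, $f$ has no holomorphic extension near $0$, and $[0,\delta_0]\subset I$ for a small $\delta_0$. By (2.2), $f$ continues from $(0,\delta_0]$ to a bounded holomorphic function $f_+$ on the part $0<|z|\le\delta_0$, $|\arg z|\le3\pi$ of the Riemann surface of the logarithm.

If $f_+$ is not single-valued, put $\theta=2\pi$. Otherwise $f_+$ is holomorphic at $0$. Then $I$ must extend to the left of $0$, with $f$ different from $f_+$ arbitrarily close to $0$, and we put $\theta=\pi$. In both cases

$$\Delta(t)=f_+(te^{i\theta})-f(t\cos\theta)$$

is a nonzero finite sum of terms (2.2). Grouping the exponents modulo $1$ shows that it has a leading term $at^\beta(\log t)^l$ with $a\ne0$. After decreasing $\delta_0$, we have $|\Delta(t)|\ge t^C$ on $(0,\delta_0]$.

Let $P/Q$ be in lowest terms, of degree at most $n$, with $\|f-P/Q\|_I\le\varepsilon\le1$. The function $u=\frac12\log(|P|^2+|Q|^2)$ is subharmonic, and its Riesz measure has mass at most $n$. Among the annuli

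$$\mathcal A=\{\delta<|z|<4\delta\},\qquad\delta=4^{-j}\delta_0,\quad1\le j\le\lceil\sqrt n\rceil,$$

choose one carrying mass at most $\sqrt n$. Let $p\ge0$ be the Green potential of that mass in $\mathcal A$, so that $u+p$ is harmonic in $\mathcal A$.

The Green function of $\mathcal A$ is at most $\log(8\delta/|z-w|)$. The mean of this bound over a segment of length $\delta$ is less than $4$. Hence there is a point $\zeta=te^{i\theta}$ with $2\delta\le t\le3\delta$ and $p(\zeta)\le4\sqrt n$. Scale $P$ and $Q$ by a common constant so that $u(\zeta)=0$.

The function $\log|Qf_+-P|-u-p$ is subharmonic for $\delta<|z|<4\delta$, $0<\arg z<3\pi$. It is at most $C$ there, and at most $\log\varepsilon$ on the side $\arg z=0$. In the variable $\log(z/\delta)$ this region is a fixed rectangle, and $\zeta$ lies in a fixed compact subset of it. The two-constants theorem gives, with an absolute constant $0<\omega<1$,

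$$|Qf_+-P|(\zeta)\le Ce^{4\sqrt n}\varepsilon^\omega.$$

Also $|Qf-P|\le\varepsilon$ at the real point $t\cos\theta$ under $\zeta$. At this point

$$Q\Delta=(Qf_+-P)-(Qf-P),\qquad P\Delta=f\,(Qf_+-P)-f_+\,(Qf-P),$$

and $|P|^2+|Q|^2=1$. So $|\Delta(t)|\le Ce^{4\sqrt n}\varepsilon^\omega$. On the other hand, $|\Delta(t)|\ge\delta^C\ge e^{-C\sqrt n}$. Therefore $\varepsilon\ge e^{-C\sqrt n}$. □

## 5 Learning possibilities

Our theorems concern the best choice of parameters and make no claim about gradient training. In two cases, however, the parameters can be set directly.

First, the network of Theorem 11 is found by linear algebra. Differentiating (4.1) gives

$$\dot y_j=u_jM_j(z^2)-(v_j+\dot y_{j-1})M_j(z^2)^2.$$

For a prescribed member of $W$, matching the principal parts at $\pm\sqrt{t_j}$ gives four linear equations for the coefficients of $u_j$ and $v_j$. Step 2 of that proof shows that the system is nonsingular. So, for a fixed network size, these coefficients are determined one unit at a time, and earlier ones are never revised. The common small parameter $\varepsilon$ is chosen last.

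Second, for $|x|$ no limiting process is needed. For odd $D$ and $0<\delta<1$, let $Z_{D,\delta}$ be Zolotarev's best approximation of degree $D$ to the sign function on $\delta\le|x|\le1$, scaled to have maximum $1$ there. It is odd, maps $[0,1]$ into itself, and has simple poles, one of them at infinity. It satisfies

$$1-Z_{D,\delta}(x)\le8\exp\Bigl(-\frac{\pi^2D}{2\log(4/\delta)}\Bigr)\qquad(\delta\le x\le1)$$

(Beckermann and Townsend, 2017). Moreover, $Z_{kn,\delta}=Z_{k,\delta'}\circ Z_{n,\delta}$ with $\delta'=Z_{n,\delta}(\delta)$ (see Bogatyrev, 2010; Nakatsukasa and Freund, 2016). We also use the asymptotic formula $\rho_n(|x|,[-1,1])\sim8e^{-\pi\sqrt n}$ of Stahl, 1992.

**Theorem 15** *There are constants $c,C>0$ such that*

$$c\,e^{-\pi N/\sqrt2}\le E_N(|x|,[-1,1])\le C\,e^{-\pi N/4}.$$

**Proof.** The lower bound follows from (2.3) and Stahl's formula.

For the upper bound, let $r=Z_{n,\delta}$, and let $t_1,\dots,t_{k-1}$ be the finite poles of $Z_{k,\delta'}$. Compute $1/r$ with $n+1$ units. One more unit outputs $xr$.

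Suppose the current output is $xM(r)$, where $M$ is a Möbius map that is finite at $t_j$. Append the two units

$$o\mapsto\frac{x}{(1-M(t_j))x+o},\qquad o\mapsto\frac x{o-1}.$$

They produce $x\tilde M(r)$, where $\tilde M$ is a Möbius map with its pole at $t_j$. Do this for $j=1,\dots,k-1$. By partial fractions, $xZ_{kn,\delta}(x)$ is a linear combination of these outputs, $xr$ and $x$. So it belongs to $\mathcal F_{n+2k+2}$.

Choose odd numbers $n=N/2-O(1)$ and $k=N/4-O(1)$ with $n+2k+2\le N$. Define $\delta$ by $\log(4/\delta)=\pi\sqrt{kn/2}=\pi N/4-O(1)$. The error is at most $\delta$ for $|x|\le\delta$, and at most $2\delta$ elsewhere. □

## 6 Discussion

The linear output costs one weight per unit, yet it takes chain networks well beyond rational approximation of degree $N$. Even per parameter the worst-case exponent is doubled. Rational functions obtain $e^{-VN}$ from about $2N$ parameters, while chains obtain $e^{-4VN}$ from about $4N$.

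Passing to the closure in Theorem 11 is necessary. A member of $\mathcal F_N$ has no pole of order greater than $N$, so exact representation of a polynomial of degree $D$ needs at least $D$ units. Our general constructions use large output weights that nearly cancel, and we have not studied the rates that remain when the weights are bounded.

Two quantitative questions stay open. The largest $D$ for which all polynomials of degree at most $D$ are limits of networks with $N$ units lies between $4N-O(\sqrt N)$ and $4N$, and we do not know whether it is $4N-O(1)$. For $|x|$, Theorem 15 leaves the constant in the exponent between $\pi/4$ and $\pi/\sqrt2$.
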